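# Remembering Differences in Generative Models: Near-Tight Memory Bounds for Differential Clustering in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral differential clustering compares a test generative model with a reference through the positive eigenvalues of $C_X-\rho C_Y$, where $C_X,C_Y$ are kernel covariance operators and $\rho\ge1$ is a novelty threshold. The FINC method of Zhang, Jalali, Li and Farnia approximates these eigenvalues with memory quadratic in its number of Fourier features. We determine how far any method can reduce this memory. For the Gaussian kernel and $\ell_2$ error $\epsilon$, the optimal number of bits is, up to polylogarithmic factors, $\sqrt\rho/\epsilon^4$ for a summary of the test set, $\rho/\epsilon^4$ for a summary of the reference set, and $\rho^2/\epsilon^4$ for one pass over worst-case data. Shared randomness and computation are free. The lower bounds assume small $\epsilon$, $\rho\le\exp(\epsilon^{-1/40})$, dimension at least $\rho/\epsilon^2$, and sample sizes of order at least $\rho^2/\epsilon^2$. In this regime FINC is a nearly optimal one-pass algorithm, yet its finished reference statistics can be compressed by a factor of about $\rho$, and no further.

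## 1. Introduction

A scalar score measures how much two generative models differ, while the spectrum of a kernel covariance difference describes the modes in which they differ. The KEN framework [2] computes this spectrum from a full kernel matrix, which exhausts memory on large datasets. FINC [1] avoids the problem by scanning the samples once and accumulating two $2r\times2r$ covariance matrices of random Fourier features [3].

Theorem 1 of [1] guarantees eigenvalue error $\epsilon$ with $r=O(\rho^6\epsilon^{-4}\log(n+m))$, for sample sizes $n$ and $m$. This amounts to about $\rho^{12}/\epsilon^8$ stored numbers. The later bound stated in [4] corresponds to $\rho^4/\epsilon^4$. Counting features cannot tell us where such improvements end, since a different method could use adaptive landmarks, nonlinear compression, or no features at all.

We therefore count bits and allow arbitrary algorithms. We consider three uses of FINC's matrices: a developer summarizes a test model, a benchmark publishes reference statistics, or an evaluator scans the data once. The three uses turn out to have different costs. For the Gaussian kernel, in the high-dimensional regime of Theorem 1 below and up to polylogarithmic factors, our contributions are:

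- Proving that one pass over worst-case data requires $\rho^2/\epsilon^4$ bits, which FINC attains.
- Proving that a reference summary requires $\rho/\epsilon^4$ bits, even for independent samples, and compressing FINC's reference matrix to this size.
- Proving that $\sqrt\rho/\epsilon^4$ bits are necessary and sufficient for a test summary, with the lower bound again valid for independent samples.

## 2. Related Work

**Differential clustering and random features.** The works [1, 2, 4] give algorithms and approximation guarantees for kernel covariance differences. We know of no earlier memory lower bound for this task.

**Sketching and streaming of spectra.** Swartworth and Woodruff [5] show that $\Theta(\epsilon^{-4})$ linear measurements are optimal for estimating each eigenvalue of a symmetric matrix $M$ within $\epsilon\|M\|_F$. Yang [6] proves nearly quadratic lower bounds for linear sketches of non-even Schatten norms and transfers them to streams with deletions. These results do not cover nonlinear summaries or streams that only add samples. Li and Woodruff [7] obtain nearly linear bit bounds from sparse matrices, and [8, 9] obtain quadratic bounds for tasks whose output is a vector. None of these problems has the asymmetry introduced by $\rho$.

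**Communication complexity.** We borrow several ideas from this area. Closing a chain of maps into a cycle comes from cycle-counting lower bounds [10, 11]. Interleaved products were studied by Gowers and Viola [12] and, for four unitary factors, by Arunachalam, Girish and Lifshitz [13]. Our square root is a matrix analogue of the one in Raz's vector-in-subspace protocol [14], and hypercontractivity is the usual tool for lower bounds of that type [15]. We also adapt the density-restoring argument of [16] from coordinates to subspaces.

## 3. Preliminaries

### 3.1. Kernel Covariance and the Novelty Spectrum

Let $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^d$, with feature map $\phi$. By rescaling we take $\sigma=1$. For a finite measure $\mu$, put $C_\mu=\int\phi\phi^\top d\mu$. The empirical distributions of test samples $x_1,\dots,x_n$ and reference samples $y_1,\dots,y_m$ define $C_X$, $C_Y$ and
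$$\Lambda=C_X-\rho C_Y .$$
We write $\lambda^+(M)$ for the positive eigenvalues of $M$ in decreasing order, padded with zeros. The Hoffman–Wielandt inequality gives
$$\|\lambda^+(M)-\lambda^+(M')\|_2\le\|M-M'\|_F. \tag{1}$$
Matrix norms without a subscript are operator norms. Logarithms are natural, $L=\log(\rho/\epsilon)$, and $c,C$ denote positive absolute constants.

### 3.2. Random Fourier Features

FINC draws $\omega_1,\dots,\omega_r$ independently from the spectral measure of $k$ and replaces $\phi$ by
$$\widetilde\phi(x)=r^{-1/2}\bigl(\cos\omega_j^\top x,\ \sin\omega_j^\top x\bigr)_{j\le r}.$$
It returns the positive eigenvalues, and their eigenvectors, of the resulting matrix $\widetilde\Lambda=\widetilde C_X-\rho\widetilde C_Y$.

### 3.3. Summaries and One-Pass Algorithms

A method is *$\epsilon$-accurate* if, for every pair of sample sets, its output satisfies $\|\widehat\lambda-\lambda^+(\Lambda)\|_2\le\epsilon$ with probability at least $2/3$. This is the error measure of [1], restricted to the eigenvalues that FINC reports. All parameters are known. Computation and data-independent shared randomness, such as FINC's frequencies, are free.

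We define three minimum costs of $\epsilon$-accuracy, in bits:

- $S_{\rm test}$ is the length of a summary computed from the test set alone. The decoder sees the summary and the whole reference set.
- $S_{\rm ref}$ is defined in the same way with the two sets exchanged.
- $S_{\rm pass}$ is the memory kept between steps by an algorithm that sees $x_i$ and $y_i$ only at step $i$.

## 4. The Memory Needed for the Identification of Novel Modes

Our main result bounds all three costs from below.

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Consider the Gaussian kernel, and suppose that*
$$\epsilon\le\epsilon_0,\qquad 1\le\rho\le\exp(\epsilon^{-1/40}),\qquad d\ge\rho/\epsilon^2,\qquad n,m\ge200\rho^2/\epsilon^2,$$
*with $m$ even. Then*
$$S_{\rm test}\ge\frac{\sqrt\rho}{\epsilon^4L^C},\qquad S_{\rm ref}\ge\frac{\rho}{\epsilon^4L^C},\qquad S_{\rm pass}\ge\frac{\rho^2}{\epsilon^4L^C}.$$
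*The first two bounds hold even if accuracy is required only for i.i.d. samples from an arbitrary pair of distributions.*

The hard instances encode a cycle of random orthogonal matrices whose product acts as $+I$ or $-I$ on a subspace of dimension $N\approx\epsilon^{-2}$. One sign creates $N$ novel directions and the other creates none. Someone who holds every second matrix cannot find the sign without quadratically many bits about the others.

The threshold $\rho$ enters in three ways. In one pass, both halves of the cycle lie in the reference, so the matrices can have dimension $\rho N$. For a reference summary, the reference holds $\rho$ half-cycles and the test set completes one of them. For a test summary, the test set specifies a small subspace of a space $\rho$ times larger, and the cycle appears only when the reference is restricted to that subspace.

We next show that the bounds can be attained. Put $A=\widetilde C_X$, $B=\rho\widetilde C_Y$ and $R_t=(B+tI)^{-1/2}$. Sylvester's law of inertia gives the Birman–Schwinger counting rule: for $t>0$ and any matrix $X$ with $2r$ rows,
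$$\lambda_i(XX^\top-B)>t\iff\sigma_i(R_tX)>1, \tag{2}$$
where $\sigma_i$ is the $i$th largest singular value. This suggests storing a thin sketch of $R_t$ instead of $B$.

> **Algorithm 1: Compressed reference statistics**
>
> 1. Set $w=\lceil C/\epsilon^2\rceil$ and $r=\lceil\rho w\rceil$. Compute $B$ as in FINC.
> 2. Draw $\Gamma\in\mathbb R^{2r\times w}$ with independent $\mathcal N(0,1/w)$ entries.
> 3. Store a piecewise polynomial $V_t$ with $\|V_t-R_t\Gamma\|\le1/w$ for $t\in[1/w,1]$.
> 4. Given a test set, compute $A$ and output $\widehat\lambda_i=\int_{1/w}^1\mathbf 1\{\sigma_i(A^{1/2}V_t)>1\}\,dt$.

**Theorem 2.** *For $\epsilon\le1/4$, $\rho\ge1$, all $d,n,m$, and every continuous normalized shift-invariant kernel,*
$$S_{\rm test}\le\frac{C\sqrt\rho\,L^2}{\epsilon^4},\qquad S_{\rm ref}\le\frac{C\rho L^3}{\epsilon^4},\qquad S_{\rm pass}\le\frac{C\rho^2\log(nm\rho/\epsilon)}{\epsilon^4}.$$
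*Algorithm 1 attains the second bound. FINC with $r=O(\rho/\epsilon^2)$ and rounded arithmetic attains the third.*

The two theorems fix the powers of both $\rho$ and $\epsilon$. In particular, for $\rho$ above a polylogarithmic factor, no summary as small as that of Algorithm 1 can be maintained while reference samples arrive.

The lower bounds also apply to methods that return eigenvectors along with the eigenvalues, whereas our two summaries are guaranteed to return only eigenvalues. The test-set encoder takes exponential time. The constants and the power of $L$ in Theorem 1 are large, so that theorem is an asymptotic statement.

## 5. Conclusion

For the Gaussian kernel in high dimension, FINC's quadratic memory cannot be reduced by more than polylogarithmic factors in one pass over worst-case data. Smaller summaries exist once a dataset is complete, and their optimal size depends on whether that dataset is the test or the reference. Our one-pass instance uses a reference set with two differently distributed halves. The optimal memory for fully i.i.d. streams, for several passes, and in low dimension is not determined here.

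## Appendix A. Proofs

We use the following standard Gaussian facts [17, 18].

- **(G1)** For $u\ge v$, all singular values of a $u\times v$ standard Gaussian matrix lie within $2\sqrt v$ of $\sqrt u$, except with probability $2e^{-v/2}$.
- **(G2)** If $Z$ is $s\times w$ standard Gaussian, $w\le s$, and $H$ is fixed and symmetric, then $\|Z^\top HZ-(\operatorname{tr}H)I\|\le C\|H\|\sqrt{sw}$, except with probability $e^{-w}$. This is Bernstein's inequality with a union bound over a net.
- **(G3)** For $\delta$-correlated standard Gaussian vectors $x,x'$ with $0\le\delta\le1$, we have $\mathbb E f(x)f'(x')\le\|f\|_{1+\delta}\|f'\|_{1+\delta}$.

### A.1. Proof of Theorem 1

We prove three lemmas and then construct the instances.

**Lemma 1.** *Let $p$ exceed an absolute constant, $J\ge200\log p$, $N\le p/2$, and $E=[e_1,\dots,e_N]\in\mathbb R^{p\times N}$. Let $a,b$ be Haar distributed on $O(p)^J$, let $\eta$ be a uniform sign, and suppose that $(a,W)$, $b$, $\eta$ are independent. Put $\Pi=a_Jb_J\cdots a_1b_1$. If $I(a;W)\le10^{-6}Jp^2$, then no rule guesses $\eta$ from $(W,b,\eta\Pi E)$ with probability above $0.55$.*

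*Proof.* **Step 1: characters.** Let $\chi_\ell$ and $d_\ell$ be the character and dimension of the irreducible representation of $O(p)$ on spherical harmonics of degree $\ell\ge1$. Put $\psi_\ell=\chi_\ell/d_\ell$, $\bar p=p-2$ and $u_\ell=\bar p\log(1+\ell/\bar p)$. Then $\log(1+\ell)\le u_\ell\le\ell$. By Bernoulli's inequality,
$$d_\ell\le\prod_{i<p}(1+\ell/i)\le\prod_{i<p}(1+\ell/p)^{p/i}\le e^{3u_\ell\log p}.$$
We claim that
$$|\operatorname{tr}g|\le p/4\quad\Longrightarrow\quad|\psi_\ell(g)|\le e^{-u_\ell/8}. \tag{3}$$

Recall that $\sum_{\ell\ge0}\chi_\ell(g)z^\ell=(1-z^2)/\det(I-zg)$. For $0<t<1$, convexity in $\cos\vartheta$ gives
$$-\log|1-te^{i\vartheta}|\le\frac{1+\cos\vartheta}{2}\log\frac1{1-t}.$$
Summing over the eigenvalues of $g$ gives $|\det(I-zg)|^{-1}\le(1-t)^{-5p/8}$ on $|z|=t$. Cauchy's estimate then yields $|\chi_\ell(g)|\le2t^{-\ell}(1-t)^{-3\bar p/4}$.

At $t=\ell/(\ell+\bar p)$, the entropy bound for binomial coefficients gives
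$$d_\ell\ge\binom{\ell+\bar p}{\ell}\ge \frac{t^{-\ell}(1-t)^{-\bar p}}{\sqrt{8\ell}}.$$
Hence $|\psi_\ell(g)|\le\sqrt{32\ell}\,e^{-u_\ell/4}$. Since $e^{u_\ell/8}\ge1+\ell/8$, this proves (3) for $\ell\ge2048$.

For smaller $\ell$, expand $1/\det(I-zg)=\exp\sum_jz^j\operatorname{tr}(g^j)/j$. This gives $\chi_\ell(g)=(\operatorname{tr}g)^\ell/\ell!+O(p^{\ell-1})$. Thus $|\psi_\ell(g)|\le4^{-\ell}+O(1/p)$, which proves (3) for large $p$.

**Step 2: one vector.** Suppose that $a$ is independent of $b$ and has density at most $e^{Jp^2/200}$ with respect to Haar measure. Let $a'$ be an independent copy and $g_j=a_j^{-1}a_j'$. The tuple $g$ obeys the same density bound.

Expand the law of $\Pi e_1$ given $b$ in spherical harmonics. Its squared degree-$\ell$ component is $d_\ell$ times the expected zonal matrix coefficient of $\Pi(a,b)^{-1}\Pi(a',b)$. Averaging over $b_J,\dots,b_1$ in turn with Schur's lemma gives
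$$\mathbb E_b\,\chi^2\bigl(\operatorname{Law}(\Pi e_1\mid b)\,\big\|\,\text{uniform}\bigr)=\sum_{\ell\ge1}d_\ell\,\mathbb E\prod_{j=1}^J\psi_\ell(g_j).$$

Let $\mathcal B$ be the event that at least $J/2$ indices have $|\operatorname{tr}g_j|>p/4$. By (3), the complement of $\mathcal B$ contributes at most
$$\sum_\ell d_\ell e^{-Ju_\ell/16}\le\sum_\ell(1+\ell)^{-9\log p}\le p^{-5}.$$

The moments of a Haar trace count invariant tensors, which are spanned by pairings, so they are at most the standard Gaussian moments. Hence $\mathcal B$ has Haar measure at most $2^J(2e^{-p^2/32})^{J/2}\le e^{-Jp^2/80}$. The Haar mean of $\psi_\ell^2$ is $d_\ell^{-2}$. By Cauchy–Schwarz, $\mathcal B$ contributes at most
$$e^{Jp^2/200-Jp^2/160}\sum_\ell d_\ell^{1-J}\le p^{-5}.$$
The mean total variation distance of $\Pi e_1$ from uniform, given $b$, is therefore at most $p^{-2}$.

**Step 3: many vectors.** Suppose that $a$ has density $f\le e^{Jp^2/1000}$. Let $\mathcal P_i$ record the images of $e_1,\dots,e_{i-1}$ under all the partial products $b_1,\ a_1b_1,\dots,\Pi$.

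Under Haar measure and given $\mathcal P_i$, the restrictions of the $2J$ matrices to the successive orthogonal complements are independent Haar isometries. Their dimension is $p-i+1\ge p/2$. The true conditional law has density $f(a)/f_i$ relative to this one, where $f_i=\mathbb E_{\rm Haar}[f\mid\mathcal P_i]$. In particular, the restrictions of $b$ remain Haar and independent of those of $a$.

Under the true law, $f_i<p^{-2}$ has probability at most $p^{-2}$. Otherwise the conditional density is at most $e^{Jp^2/800}$, and Step 2 applies to the restrictions. So, given $(b,\mathcal P_i)$, the vector $\Pi e_i$ is on average within $5p^{-2}$ of uniform on the unit sphere orthogonal to $\Pi e_1,\dots,\Pi e_{i-1}$. By convexity, the same holds given only $b$ and these earlier vectors. Summing over $i$ shows that $(b,\Pi E)$ is within $3/p$ of $b$ paired with an independent uniform frame.

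**Step 4: side information.** Let $f_W$ be the conditional density of $a$. The variable $\log f_W(a)$ has mean $I=I(a;W)$, and its negative part has mean at most $1$. It therefore exceeds $100(I+1)$ with probability at most $0.01$.

Let $\zeta(W)$ be the conditional probability of this event. When $\zeta\le1/2$, removing the event changes the conditional law by $\zeta$ and leaves a density covered by Step 3. Hence $(W,b,\Pi E)$ is within $2\mathbb E\zeta+3/p\le0.05$ of a law that is invariant under negating the frame. The laws for the two signs are then within $0.1$ of each other. ∎

The next lemma is the source of the factor $\sqrt\rho$. A message about two tall frames reveals little about a rotation hidden between them.

**Lemma 2.** *Let $2\le q\le D$ and $\theta^2\log D\le c$. Let $F,F'\in\mathbb R^{D\times q}$ have joint density at most $2$ relative to the standard Gaussian law, and satisfy $\|F\|,\|F'\|\le3\sqrt D$. Let $\mathsf m$ be a possibly randomized $S$-bit function of $(F,F')$. Let $h\in O(q)$ be random and $Z\in\mathbb R^{D\times D}$ be standard Gaussian, with $(F,F',\mathsf m)$, $h$, $Z$ independent. Then $Y=\theta D^{-1/2}F'hF^\top+Z$ satisfies*
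$$I(h;\mathsf m,Y)\le C\log D\,\Bigl(\theta^2q^2\log D+S\sqrt{q/D}+1\Bigr).$$

*Proof.* The left side equals $I(h;Y\mid\mathsf m)$. Put $\beta=\sqrt{Dq}$. Take a $(36D^3)^{-1}$-net $\mathcal V$ of the unit sphere in $\mathbb R^q$ with $\log|\mathcal V|\le Cq\log D$. For each message define
$$j_0=\beta^{-1}\log\frac{2}{\mathbb P(\mathsf m)},\qquad \mathcal M=(q+1)|\mathcal V|^{2j_0}.$$
Since $\mathbb Ej_0\le(S+1)/\beta$,
$$\mathbb E\log\mathcal M\le C\log D\,\bigl(S\sqrt{q/D}+1\bigr). \tag{4}$$
We now fix $\mathsf m$ and $h$.

**Step 1: removing the directions that the message describes well.** Stack $F$ and $F'h$ into a matrix $G$. Its conditional density $f$ relative to the standard Gaussian law is at most $e^{\beta j_0}$. For a subspace $U$ spanned by net points, let $P_U$ be its projection and let $f_U$ be the Gaussian conditional expectation of $f$ given $GP_U$.

Choose $U^*$ to maximize $f_U(G)e^{-\beta\dim U}$. Comparison with $U=\{0\}$ gives $\dim U^*\le j_0$, so $U^*$ has at most $\mathcal M$ possible values.

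Fix $U$ and the value of $GP_U$. Let $\mu$ be the conditional law of $G$ restricted to the event $\{U^*=U\}$, and let $\pi\le1$ be its mass. Since $\mathbb E[\mathbf 1_{U^*=U}/\pi]\le1$ for each $U$, the value of $\pi$ at $U^*$ satisfies
$$\mathbb E\log(1/\pi)\le\log\mathcal M.\tag{5}$$

Call an orthonormal $j$-frame $V$ *admissible* if it is the polar factor of a full-rank matrix $P_U^\perp\widetilde V$, where $\widetilde V$ consists of $j$ net points. There are at most $|\mathcal V|^j$ admissible frames. On $\{U^*=U\}$, maximality gives $f_{U+\operatorname{span}\widetilde V}/f_U\le e^{\beta j}$. Hence the image of $\mu$ under $G\mapsto GV$ has density at most $e^{\beta j}$ relative to the standard Gaussian law.

**Step 2: the overlap of two copies.** Suppose two sub-probability measures have densities at most $e^\alpha$ relative to the standard Gaussian law, where $\alpha\ge0$. For $u\ge8\alpha$, their product satisfies
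$$\operatorname{mass}\bigl\{\|x\|^2,\|x'\|^2\le R,\ \langle x,x'\rangle\ge u\bigr\}\le e^{-u^2/8R}. \tag{6}$$
To see this, assume $u\le R$ and put $\delta=u/2R$. On this set, the density of $\delta$-correlated Gaussians relative to independent ones is at least $e^{\delta u-\delta^2R}=e^{u^2/4R}$. By (G3), its integral against the product measure is at most $e^{2\delta\alpha}$. This proves (6).

Under $\mu\otimes\mu$, mark the second copy with a bar and put $Q=P_U^\perp F^\top\bar FP_U^\perp$. Define $Q'$ in the same way from $F'h$. Suppose $\sigma_j(Q)\ge t\ge16\beta$. Round the leading $j$ left and right singular vectors to the net, project onto $U^\perp$, and take polar factors. Each frame moves by at most $2\sqrt j/(36D^3)$ in Frobenius norm. Since $\|Q\|\le9D$, we obtain admissible frames with $\langle FV,\bar FV'\rangle\ge jt/2$.

Applying (6) with $R=9Dj$ and $\alpha=\beta j$ gives
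$$(\mu\otimes\mu)\{\sigma_j(Q)\ge t\}\le|\mathcal V|^{2j}e^{-jt^2/288D}.$$
Put $T=\max_j j\sigma_j(Q)^2/D$. It follows that $(\mu\otimes\mu)\{T\ge x\}\le e^{-x/600}$ for $x\ge Cq^2\log D$. Because $\|Q\|_F^2/D\le(1+\log q)T$ and $\theta^2\log D\le c$, integration gives
$$\iint e^{\theta^2\|Q\|_F^2/D}\,d\mu\,d\mu\le2e^{C\theta^2q^2\log^2D}. \tag{7}$$
The same bound holds for $Q'$.

**Step 3: comparison with a law that does not depend on $h$.** Let $\Sigma=\theta D^{-1/2}F'hP_{U^*}F^\top$. Given $U^*$ and $GP_{U^*}$, the matrix $\Sigma$ is fixed and $Y-\Sigma$ is a Gaussian location mixture. Its divergence from the law of $Z$ satisfies
$$\mathrm{KL}\le\log(1+\chi^2)=\log\Bigl(\pi^{-2}\iint e^{\theta^2\langle Q,Q'\rangle/D}d\mu\,d\mu\Bigr).$$
Let $P_h$ and $P_h'$ be the laws of $Y$ and $\Sigma+Z$ given $(\mathsf m,h)$. We use $2\langle Q,Q'\rangle\le\|Q\|_F^2+\|Q'\|_F^2$, Cauchy–Schwarz, (5), (7) and convexity of KL to obtain
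$$\mathrm{KL}(P_h\|P_h')\le2\log\mathcal M+C\theta^2q^2\log^2D+1 .$$

Write $hP_{U^*}=\sum_i(hu_i)u_i^\top$ for an orthonormal basis $(u_i)$ of $U^*$, and round both factors of each term to the net. The result lies in a list of at most $\mathcal M$ matrices that does not depend on $h$. The rounding moves $\Sigma$ to a matrix $\widehat\Sigma$ with $\|\Sigma-\widehat\Sigma\|_F\le1/D$. In dimension $D^2$, the density of $\mathcal N(\Sigma,I)$ is then everywhere at most $e$ times that of $\mathcal N(\widehat\Sigma,(1+D^{-2})I)$.

Let $P^\circ$ be the law, given $\mathsf m$, of $\theta D^{-1/2}F'HF^\top+\sqrt{1+D^{-2}}\,Z$, where $H$ is drawn independently and uniformly from the list. Then $P_h'\le e\mathcal MP^\circ$, so
$$\mathrm{KL}(P_h\|P^\circ)\le3\log\mathcal M+C\theta^2q^2\log^2D+2.$$
Since $P^\circ$ does not depend on $h$, the mean of the left side bounds $I(h;Y\mid\mathsf m)$. Now apply (4). ∎

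The third lemma transfers matrix instances to the Gaussian kernel.

**Lemma 3.** *Fix $0<\gamma\le1$ and $\beta>0$. Let $A,B_1,B_2\succeq0$ be $d\times d$ matrices of norm at most $\beta$, with $\operatorname{tr}A\le1/4$ and $\operatorname{tr}B_j\le\rho/4$. There are distributions $P_A,Q_{B_1},Q_{B_2}$, each depending only on its own matrix and on the fixed parameters, such that for $Q=(Q_{B_1}+Q_{B_2})/2$ and all $i$,*
$$0\le\lambda_i^+(C_{P_A}-\rho C_Q)-\gamma e^{-\gamma}\lambda_i^+(A-B_1-B_2)\le12\gamma^2\beta .$$

*Proof.* Use the feature map $\phi(x)=e^{-\|x\|^2/2}\bigoplus_jx^{\otimes j}/\sqrt{j!}$, and identify $\mathbb R^d$ with the degree-one summand. For a unit vector $u$,
$$e^{\gamma/2}\phi(\pm\sqrt\gamma u)=\phi(0)+\mathsf e(u)\pm\bigl(\sqrt\gamma u+\mathsf o(u)\bigr).$$
Here $\mathsf e$ and $\mathsf o$ collect the remaining even and odd degrees, so $\|\mathsf e(u)\|^2\le\gamma^2$ and $\|\mathsf o(u)\|^2\le\gamma^3$. Orthogonal unit vectors have orthogonal remainders.

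Given an eigendecomposition $A=\sum_i\alpha_iu_iu_i^\top$, let $\mu_A$ put mass $\alpha_i/2$ at each of $\pm\sqrt\gamma u_i$. Then
$$e^\gamma C_{\mu_A}=\sum_i\alpha_i\Bigl[(\phi(0)+\mathsf e(u_i))^{\otimes2}+(\sqrt\gamma u_i+\mathsf o(u_i))^{\otimes2}\Bigr].$$
The degree-one block of this operator is $\gamma A$, and orthogonality of the remainders gives
$$\gamma A-3\gamma^2\beta I\preceq e^\gamma C_{\mu_A}\preceq\gamma A+2(\operatorname{tr}A)\phi(0)^{\otimes2}+5\gamma^2\beta I.$$

Choose a Gaussian distribution $\nu$ so wide that $\|C_\nu\|\le\gamma^2\beta$. This is possible because $\|C_\nu\|_F^2=\iint k^2\,d\nu\,d\nu$ tends to zero with increasing width. Set
$$P_A=\mu_A+(1-\operatorname{tr}A)\nu,\qquad Q_B=\tfrac2\rho\mu_B+\bigl(1-\tfrac2\rho\operatorname{tr}B\bigr)\delta_0.$$
The measure $\rho Q$ has mass at least $1/2$ at the origin, which absorbs the term $2(\operatorname{tr}A)\phi(0)^{\otimes2}$. Therefore
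$$C_{P_A}-\rho C_Q\preceq\gamma e^{-\gamma}(A-B_1-B_2)+12\gamma^2\beta I.$$
The degree-one block of the left side dominates $\gamma e^{-\gamma}(A-B_1-B_2)$. The min–max principle gives both inequalities. ∎

**The cycle.** Put $N=\lfloor\epsilon^{-2}L^{-40}\rfloor$, $J=\lceil400L\rceil$, $K=2J+1$ and $g=4/K^2$. Under the hypotheses of Theorem 1, $L$ and $N$ exceed any prescribed constant once $\epsilon_0$ is small. We will use dimensions $2N\le p\le\rho/\epsilon^2$, so Lemma 1 applies.

Draw $a,b,\eta$ as in that lemma and put $E'=\eta\Pi E$. Choose $T\in O(p)$ as a function of $E'$ with $TE'=E$. Then $T\Pi E=\eta E$. Write
$$(O_1,\dots,O_K)=(b_1,a_1,\dots,b_J,a_J,T).$$
For $v=(v_0,\dots,v_{K-1})\in(\mathbb R^p)^K$, with $v_K=v_0$, define symmetric matrices by
$$v^\top\mathcal L_av=\sum_{j\text{ even}}\|v_j-O_jv_{j-1}\|^2,\qquad v^\top\mathcal L_bv=\sum_{j\text{ odd}}\|v_j-O_jv_{j-1}\|^2,\qquad v^\top A_0v=\tfrac4K\|E^\top v_0\|^2,$$
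where $1\le j\le K$. The matrix $\mathcal L_a\preceq2I$ depends only on $a$, and $\mathcal L_b\preceq4I$ depends only on $(b,E')$. Let $M=A_0-\mathcal L_a-\mathcal L_b$. We claim that
$$\eta=-1\ \Longrightarrow\ M\preceq0,\qquad\qquad\eta=+1\ \Longrightarrow\ \lambda_N(M)\ge g. \tag{8}$$

If $\eta=-1$, telescoping gives
$$2\|E^\top v_0\|=\|E^\top(v_0-T\Pi v_0)\|\le\sum_j\|v_j-O_jv_{j-1}\|,$$
and Cauchy–Schwarz proves the first implication. If $\eta=+1$, take any $v_0\in\operatorname{range}E$ and set $v_j=O_jv_{j-1}$. Every difference vanishes, so $v^\top Mv=g\|v\|^2$ on an $N$-dimensional space.

**The common reduction.** In each case below we construct $A,B_1,B_2\succeq0$ in dimension $O(\rho LN)\le d$, with norms at most $6$, $\operatorname{tr}A\le CLN$ and $\operatorname{tr}B_j\le C\rho LN$. For a known $t\ge0$, the matrix $A-B_1-B_2$ has no eigenvalue above $t$ when $\eta=-1$, and has $N$ eigenvalues at least $t+L^{-9}$ when $\eta=+1$.

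Divide the matrices by $4CLN$ and apply Lemma 3 with $\gamma=L^{-9}/300$. The population spectra for the two signs are then separated by at least $cL^{-19}/N$ in each of the first $N$ coordinates. Their $\ell_2$ distance is at least $cL\epsilon>4\epsilon$.

Draw $n$ test samples from $P_A$. Draw $m/2$ reference samples from $Q_{B_1}$, followed by $m/2$ from $Q_{B_2}$. The empirical operator has mean squared Frobenius error at most $1/n+\rho^2/m\le\epsilon^2/100$. By (1) and Markov's inequality, an $\epsilon$-accurate output determines $\eta$ with probability at least $2/3-0.01$.

If that output can be generated from $(W,b,E')$, Lemma 1 forces
$$I(a;W)>10^{-6}Jp^2. \tag{9}$$
We always include the shared randomness in $W$. When a single matrix $B$ is specified, we take $B_1=B_2=B/2$, so the reference samples are i.i.d.

**One pass.** Take $p=2\lceil\rho\rceil N$, $A=A_0$, $B_1=\mathcal L_a$ and $B_2=\mathcal L_b$. Let $W$ contain the memory after step $m/2$. All later samples can be generated from $(b,E')$. By (8) and (9), $S_{\rm pass}\ge c\rho^2N^2$.

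**Reference summary.** Take $p=2N$ and $\lceil\rho\rceil$ independent tuples $a^{(l)}$. Set
$$B=\bigoplus_l\bigl(\mathcal L_{a^{(l)}}+4I\bigr),$$
and let $W$ contain the summary. By independence, $\sum_lI(a^{(l)};W)\le S_{\rm ref}$. Fix an index $l$ with $I(a^{(l)};W)\le S_{\rm ref}/\rho$ and put $a=a^{(l)}$.

Let $A$ equal $A_0+4I-\mathcal L_b$ on block $l$ and zero elsewhere. Then $A-B$ is the direct sum of $M$ and negative definite blocks, and the decoder can generate the test set. By (9), $S_{\rm ref}\ge c\rho N^2$.

**Test summary.** Take $p=2N$. The choice $A=A_0+4I-\mathcal L_a$ and $B=4I+\mathcal L_b$, with $W$ containing the summary, gives $S_{\rm test}\ge cN^2$. This suffices when $\rho\le L^9$.

Suppose $\rho>L^9$. Put $q=Jp$, $D=\lceil\rho\rceil q$, $\theta=L^{-2}$ and $h=\bigoplus_ja_j$. Let $F,F'$ be standard Gaussian $D\times q$ matrices conditioned on the event in (G1), and define $Y$ as in Lemma 2.

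Write $v_{\rm o}=(v_1,v_3,\dots,v_{2J-1})$ and $v_{\rm e}=(v_2,v_4,\dots,v_{2J})$. Then
$$v^\top Mv=v^\top M_0v+2v_{\rm e}^\top hv_{\rm o},$$
where $\|M_0\|\le5$ and $M_0$ depends only on $(b,E')$. Define a linear map $\Phi$ and a quadratic form $\mathcal Y$, which we identify with its matrix:
$$\Phi v=\Bigl(v,\ \frac{Fv_{\rm o}}{\sqrt D},\ \frac{F'v_{\rm e}}{\sqrt D}\Bigr),\qquad \mathcal Y(v,u,u')=v^\top M_0v+\frac{2\,u'^\top Yu}{\theta\sqrt D}.$$
We have $\|v\|^2\le\|\Phi v\|^2\le10\|v\|^2$. The matrix $\Phi^\top\mathcal Y\Phi$ is $M$ with $h$ replaced by
$$\frac{F'^\top F'}D\,h\,\frac{F^\top F}D+\frac{F'^\top ZF}{\theta D^{3/2}}.$$
Apply (G1) to $Z$ and to its compression between the ranges of $F$ and $F'$. With probability at least $0.99$,
$$\|\mathcal Y\|\le y:=12/\theta,\qquad\|\Phi^\top\mathcal Y\Phi-M\|\le\frac{C}{\theta\sqrt\rho}\le\frac g{100}.$$
We count the complementary event as a failure. The success probability remains above $0.55$.

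Let $A$ be the projection onto $\operatorname{range}\Phi$, and let $B=I-\kappa\mathcal Y$ with $\kappa=g/(200y^2)$. These matrices satisfy the required norm and trace bounds. If $\eta=+1$, restricting to $\operatorname{range}\Phi$ gives $\lambda_N(A-B)\ge\kappa g/11$. If $\eta=-1$, a unit vector at distance $x$ from that range has Rayleigh quotient at most
$$\kappa g/100+2\kappa yx-(1-\kappa y)x^2\le\kappa g/100+2\kappa^2y^2=\kappa g/50.$$
The gap is of order $L^{-8}$, so the common reduction applies.

The summary $\mathsf m$ is a randomized function of $(F,F')$. The decoder can generate the reference set from $(Y,b,E')$. So (9) holds with $W$ containing $(\mathsf m,Y)$. Applying Lemma 2 conditionally on the shared randomness, with $\log D=O(L)$, gives
$$10^{-6}Jp^2\le C\bigl(p^2+LS_{\rm test}/\sqrt\rho+L\bigr).$$
Since $J\ge400L$ and $L,p$ are large, $S_{\rm test}\ge c\sqrt\rho N^2$.

Substituting $N=\lfloor\epsilon^{-2}L^{-40}\rfloor$ in the three bounds completes the proof. ∎

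### A.2. Proof of Theorem 2

All three constructions start from Fourier features. The bound stated in [4] has squared error of order $\rho^2/r$. We need linear dependence on $\rho$, so we include the following auxiliary estimate.

**Lemma 4.** $\mathbb E\|\lambda^+(\widetilde\Lambda)-\lambda^+(\Lambda)\|_2^2\le16\rho/r$.

*Proof.* Let $z(\omega)$ have one row $(\cos\omega^\top x,\sin\omega^\top x)$ for each sample $x$, scaled by $n^{-1/2}$ for test samples and by $(\rho/m)^{1/2}$ for reference samples. Put
$$G=\mathbb Ezz^\top,\qquad\Delta=\operatorname{diag}(I_n,-I_m),\qquad T=G^{1/2}\Delta G^{1/2}.$$
Then $T$ and $\Lambda$ have the same nonzero eigenvalues. Let $T_\pm$ be the positive and negative parts of $T$, and let $P$ project onto the range of $T_+$.

Set $\xi=G^{-1/2}z$, with the inverse taken on the range of $G$, and $\Xi=r^{-1/2}[\xi(\omega_1),\dots,\xi(\omega_r)]$. Then $\widetilde\Lambda=H_+-H_-$ with $H_\pm=\Xi^\top T_\pm\Xi\succeq0$.

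Put $h_\pm=\operatorname{tr}(\xi^\top T_\pm\xi)$. We have $h_+=\langle\Delta z,G^{1/2}P\xi\rangle$ and $\|z\|_F^2=1+\rho$. The matrix $G+T$ is positive semidefinite with trace $2$. Hence
$$\mathbb Eh_+^2\le(1+\rho)\operatorname{tr}(PG)\le(1+\rho)\operatorname{tr}(P(G+T))\le2(1+\rho).$$
Also $h_-=h_++\rho-1$ and $\mathbb Eh_+=\operatorname{tr}T_+\le1$. So $\mathbb Eh_+^2$ and $\mathbb Eh_+h_-$ are both at most $4\rho$.

The matrix $H_+$ has the nonzero eigenvalues of $T_+^{1/2}\Xi\Xi^\top T_+^{1/2}$. This is an i.i.d. average with mean $T_+$ and mean squared Frobenius error at most $\mathbb Eh_+^2/r$. Moreover,
$$\|H_+-\widetilde\Lambda_+\|_F^2=\langle H_+-\widetilde\Lambda_+,\,H_--\widetilde\Lambda_-\rangle\le\operatorname{tr}(H_+H_-).$$
In the last trace, terms with two different frequencies have mean zero because $T_+T_-=0$. Its expectation is therefore at most $\mathbb Eh_+h_-/r$. Applying (1) twice finishes the proof. ∎

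For an integer $w$ chosen below, take $r=\lceil\rho w\rceil$, $s=2r$, $A=\widetilde C_X$ and $B=\rho\widetilde C_Y$. Then $\operatorname{tr}A=1$. By Lemma 4, replacing $\Lambda$ by $A-B$ costs mean squared error $O(1/w)$. In each construction, Markov's inequality gives success probability $2/3$ when the constant in $w$ is large enough.

**One pass.** Take $w=\lceil C/\epsilon^2\rceil$. Round the entries of each $\widetilde\phi\widetilde\phi^\top$ to multiples of $\epsilon/(10\rho s)$ and add them exactly. This changes $\widetilde\Lambda$ by at most $\epsilon/5$ in Frobenius norm. It uses $O(s^2\log(nm\rho/\epsilon))$ bits.

**Reference summary.** We analyze Algorithm 1. For dyadic $t_0\in[1/w,1]$ and $t\in[t_0/2,t_0]$,
$$R_t\Gamma=\sum_{j\ge0}\binom{-1/2}{j}\Bigl(\frac t{t_0}-1\Bigr)^j\cdot t_0^j(B+t_0I)^{-j-1/2}\Gamma.$$
The scalar factors are at most $2^{-j}$ in absolute value, and the matrix factors have norm at most $\sqrt w\|\Gamma\|_F$. With probability at least $0.99$, $\|\Gamma\|_F^2\le100s$. On this event it suffices to store $O(L)$ terms for each of $O(L)$ intervals, with $O(L)$ bits per entry. The total is $O(swL^3)$ bits. We count the complementary event as a failure and bound the error of the algorithm without a length limit.

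Fix $t$. The square matrices $A^{1/2}R_t$ and $R_tA^{1/2}$ have the same singular values. By rotational invariance, the singular values of $A^{1/2}R_t\Gamma$ and of $R_tA^{1/2}\Gamma$ have the same law. Put
$$\widehat A_\pm=(1\pm1/w)^{-2}A^{1/2}\Gamma\Gamma^\top A^{1/2}.$$
Since $\mathbb E\|A^{1/2}\Gamma\Gamma^\top A^{1/2}-A\|_F^2=(1+\operatorname{tr}A^2)/w$, we have $\mathbb E\|\widehat A_\pm-A\|_F^2=O(1/w)$.

The indicator in Step 4 of the algorithm lies between the two indicators $\mathbf 1\{\sigma_i(A^{1/2}R_t\Gamma)>1\pm1/w\}$. By (2), these have the laws of $\mathbf 1\{\lambda_i(\widehat A_\pm-B)>t\}$. This identity of laws holds for each $t$ separately, which is all that the next calculation uses.

Write $\lambda_i=\lambda_i^+(A-B)$. Let $I_i\subseteq[1/w,1]$ be the set on which the algorithm's indicator differs from $\mathbf 1\{\lambda_i>t\}$. Every measurable set $I$ satisfies $|I|^2\le4\int_I|t-\lambda_i|\,dt$. By Fubini's theorem and (1),
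$$\sum_i\mathbb E|I_i|^2\le2\sum_\pm\mathbb E\|\lambda^+(\widehat A_\pm-B)-\lambda^+(A-B)\|_2^2=O(1/w).$$
Finally, $|\widehat\lambda_i-\lambda_i|\le|I_i|+\min(\lambda_i,1/w)$, and $\sum_i\min(\lambda_i,1/w)^2\le1/w$. The mean squared error is thus $O(1/w)$.

**Test summary.** Take $w=\lceil CL/\epsilon^2\rceil$. Keeping the top $w$ eigenvalues of $A$ changes it by at most $w^{-1/2}$ in Frobenius norm. We may therefore assume $A=XX^\top$ with $X\in\mathbb R^{s\times w}$ and $\|X\|_F\le1$. Put $u=w\sqrt{sw}=O(\sqrt\rho\,w^2)$.

*Encoding.* The encoder conveys $\widehat X=X+u^{-1/2}Z$, with $Z$ standard Gaussian, by rejection sampling from a shared codebook, in the spirit of [14]. Let $\varrho$ be the density of $\mathcal N(X,I/u)$ relative to $\mathcal N(0,I/u)$. The encoder scans shared samples of the latter law, accepts each with probability $\min(1,e^{-u}\varrho)$, and sends the first accepted index.

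Under the target law, $\log\varrho\sim\mathcal N(v/2,v)$ with $v=u\|X\|_F^2\le u$. It exceeds $u$ with probability at most $e^{-u/8}$. The accepted sample is therefore within $e^{-u/8}$ of the target law in total variation, and each trial succeeds with probability at least $e^{-u}/2$. With probability at least $0.99$, the index has $O(u)$ bits.

*Decoding.* For $t\in\{1/w,2/w,\dots,1\}$, the decoder computes
$$W_t=\widehat X^\top R_t^2\widehat X-u^{-1}\operatorname{tr}(R_t^2)I.$$
For $i\le w$, it outputs as $\widehat\lambda_i$ the largest grid value $t$ with $\lambda_i(W_t)>1$, or zero if there is none. For $i>w$, both the output and the true value are zero.

Let $\Delta_t$ be the projection of $u^{-1/2}Z$ onto the column space of $R_t^2X$, which has dimension at most $w$. Then
$$W_t-(X+\Delta_t)^\top R_t^2(X+\Delta_t)=u^{-1}\bigl(Z^\top R_t^2Z-\operatorname{tr}(R_t^2)I\bigr)-\Delta_t^\top R_t^2\Delta_t .$$
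Put $\tau=C/w$ with $C\ge1$ large enough. By (G1), (G2) and a union bound, with probability at least $0.99$ every grid point satisfies
$$\|\Delta_t\|^2\le\tau,\qquad\|W_t-(X+\Delta_t)^\top R_t^2(X+\Delta_t)\|\le\tau/t. \tag{10}$$

We count the indices whose error exceeds a given $x\ge32\tau$. Put $\alpha=8\tau/x\le1/4$. For $t\ge x/2$ we have $\tau/t\le\alpha/4$, and
$$(1-\alpha)A-\tfrac x8I\preceq(X+\Delta_t)(X+\Delta_t)^\top\preceq(1+\alpha)A+\tfrac x4I. \tag{11}$$
Write $\lambda_i=\lambda_i^+(A-B)$. There are two cases.

- If $\widehat\lambda_i>\lambda_i+x$, apply (10), (2) and (11) at $t=\widehat\lambda_i$. They give $\lambda_i((1+2\alpha)A-B)>\lambda_i+x/2$.
- If $\widehat\lambda_i<\lambda_i-x$, take a grid point $t\in[\lambda_i-x/2,\ \lambda_i-x/2+1/w]$. Then $\lambda_i(W_t)\le1$, and the same relations give $\lambda_i((1-2\alpha)A-B)\le\lambda_i-x/4$.

Adding $\pm2\alpha A$ to $A-B$ moves all ordered eigenvalues in the same direction, by a total of $2\alpha\operatorname{tr}A\le2\alpha$. Hence at most $16\alpha/x=128\tau/x^2$ indices have error above $x$.

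The $j$th largest error is therefore at most $\max(32\tau,\sqrt{128\tau/j})$. Summing squares over $j\le w$ gives $O(w^{-1}\log w)$, which is a small multiple of $\epsilon^2$ for our choice of $w$. The summary has $O(u)=O(\sqrt\rho\,L^2/\epsilon^4)$ bits. ∎
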